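# Wasserstein control of flow maps by optimal recoupling: A short proof of the Lagrangian and Eulerian bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow map models replace the numerical integration of a generative ODE by one network evaluation. Their basic guarantee, due to Boffi, Albergo and Vanden-Eijnden, is that the Lagrangian and Eulerian distillation losses control the Wasserstein error of the samples. The known proofs treat the two losses separately and rely on the theorem that the probability flow reproduces the marginals of a stochastic interpolant. Here we derive both bounds from one elementary comparison lemma, applied to the interpolant itself. The argument uses neither the exact flow nor a transport equation, and it yields the probability flow theorem as the case of zero loss. The constants are optimal, and the Eulerian bound holds with no regularity assumption on the drift.

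## 1 Introduction

Flow matching and stochastic interpolants [3, 4, 5] generate data by solving an ODE whose drift is learned by regression. Consistency models [6] and flow map matching [1] learn the solution operator of this ODE, so that a sample costs a single evaluation. Training penalizes the residual of an equation that the exact map satisfies. The main quantitative result of [1], given in its Section 3.4, is that a small Lagrangian or Eulerian residual forces a small error in the 2-Wasserstein distance.

Existing proofs have two stages. They compare the learned map with the exact flow, and they identify the law of the exact flow with the law of the interpolant. The second stage is usually quoted, but it is the deeper one, because it requires uniqueness for a transport equation whose drift is only one-sided Lipschitz.

We compare the learned map with the interpolant directly. Interpolant paths follow the drift only on conditional average, so a coupling fixed at time zero is of little use. We therefore choose a new coupling at every time. Our contributions are as follows.

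- **One lemma for both losses.** We bound the growth of the Wasserstein distance between two processes by noting that two functions which touch have the same derivative. Each distillation bound follows from one choice of the two processes.
- **Sharper conclusions.** The Lagrangian constant $e^{1+2\int_0^1|C_t|dt}$ becomes $\int_0^1e^{2\int_t^1C_udu}dt$, and the Eulerian constant $e$ becomes $1$. Both are attained.
- **Probability flows and direct training.** The probability flow theorem becomes a corollary. We use it to recover the characterization in [1] of the flow map as the minimizer of the direct training objective.
- **The correct loss.** The proofs in [1] bound the error by the loss on one edge of the time square, while the statements display the loss on the whole square. We prove the edge statements, and we show that the whole-square statements fail as printed.

## 2 Related Work

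**Error bounds for flow maps.** The proofs in [1], reused for self-distillation in [2], run one Grönwall argument for each loss. The Eulerian argument also differentiates the exact map in space. The shortest Eulerian proof we know integrates the residual along an exact trajectory and already gives the constant $1$. It appears in Ruscio et al. [7], and a related guarantee of Rapakoulias et al. is described in [8]. The shortest Lagrangian proof we know is the classical defect estimate for ODEs [9, Section I.10]; see [10] for a related bound for flow matching. Each of these is brief once the probability flow theorem is granted, and each needs that theorem to reach the data distribution. *Our simplification concerns the complete argument: one lemma replaces both estimates and the theorem beneath them.* Appendix B compares the ingredients.

**Calculus in Wasserstein space.** The differential inequality in our lemma is known for solutions of continuity equations, where it follows from the derivative formula for $W_2^2$ [11, Theorem 8.4.7], [12, Theorem 23.9]. With zero drift it is one half of the Benamou–Brenier formula [13], [11, Theorem 8.3.1]. Bounding $W_2^2$ from above by perturbing an optimal coupling is the standard route to its superdifferentiability [11, Section 10.2], [14]. We borrow this idea but invoke none of these results. What we add is the observation that the distillation problem supplies explicit differentiable processes, for which the idea alone is enough.

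**Averaging over times.** Wang, Wang and Zhu [8, Proposition 6.3(ii)] show that a MeanFlow residual averaged over destinations can miss the error at a prescribed destination. Section 4 gives an example of the same kind for both losses of [1].

## 3 Wasserstein Control by Recoupling

This section states the results and explains the argument. Complete proofs are in Appendix A. We write $\|U\|=(\mathbb E|U|^2)^{1/2}$, and $f\sharp\mu$ for the pushforward of $\mu$ by $f$.

### 3.1 Stochastic interpolants and distillation losses

**Definition 3.1 (Interpolant and drift).** Let $(x_0,x_1)$ be any coupling of two laws $\rho_0,\rho_1$ on $\mathbb R^d$ with finite second moments, and let $z$ be an independent standard Gaussian. Set
$$I_t=\alpha_tx_0+\beta_tx_1+\gamma_tz,\qquad \rho_t=\operatorname{Law}(I_t),$$
where the coefficients are absolutely continuous, $\alpha_0=\beta_1=1$, and $\alpha_1=\beta_0=\gamma_0=\gamma_1=0$. The *drift* is a Borel field $b$ such that $b_t(I_t)=\mathbb E[\dot I_t\mid I_t]$ for almost every $t$.

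The moment condition is the usual setting for $W_2$, and absolute continuity says that $I_t$ is the integral of $\dot I_t$. Both are implicit in [1]. The Lagrangian bound also uses the standing assumption of that paper.

**Assumption 3.2 (One-sided Lipschitz condition).** There is $C\in L^1[0,1]$ such that
$$(b_t(x)-b_t(y))\cdot(x-y)\le C_t|x-y|^2\qquad\text{for all }t,x,y.$$

A *candidate map* is a Borel map $\hat X_{s,t}(x)$ with $\hat X_{s,s}(x)=x$. It generates the law $\hat\rho_1=\hat X_{0,1}\sharp\rho_0$. Its Lagrangian and Eulerian residuals are
$$R^{\mathsf L}_{s,t}(x)=\partial_t\hat X_{s,t}(x)-b_t(\hat X_{s,t}(x)),\qquad R^{\mathsf E}_{s,t}(x)=\partial_s\hat X_{s,t}(x)+\nabla\hat X_{s,t}(x)\,b_s(x).$$
The losses that govern one-step sampling lie on the edges $s=0$ and $t=1$:
$$\mathcal L^0_{\mathsf{LMD}}=\int_0^1\|R^{\mathsf L}_{0,t}(x_0)\|^2dt,\qquad \mathcal L^1_{\mathsf{EMD}}=\int_0^1\|R^{\mathsf E}_{s,1}(I_s)\|^2ds.\tag{3.1}$$
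These are exactly the integrals at which the two proofs in [1, Appendix B] arrive.

### 3.2 Wasserstein control

**Theorem 3.3 (Lagrangian and Eulerian error bounds).** *Let $\hat X$ be a candidate map.*

*(i) If Assumption 3.2 holds and $t\mapsto\hat X_{0,t}(x)$ is absolutely continuous for each $x$, then*
$$W_2^2(\rho_1,\hat\rho_1)\le\Lambda\,\mathcal L^0_{\mathsf{LMD}},\qquad\text{where }\ \Lambda=\int_0^1e^{2\int_t^1C_udu}dt\le e^{2\int_0^1|C_t|dt}.$$

*(ii) If $(s,x)\mapsto\hat X_{s,1}(x)$ is $C^1$, then, with no condition on the drift,*
$$W_2^2(\rho_1,\hat\rho_1)\le\mathcal L^1_{\mathsf{EMD}}.$$

Both parts come from the next lemma. We say that a process $Y_t=Y_0+\int_0^t\dot Y_udu$ has *finite length* if $Y$ and $\dot Y$ are Borel functions of time and of a finite-dimensional random seed, and
$$\|Y_0\|+\int_0^1\|\dot Y_t\|dt<\infty .$$
The interpolant has finite length, with seed $(x_0,x_1,z)$.

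**Lemma 3.4 (Comparison).** *Let $Y$ and $Z$ have finite length, let $v$ be a Borel field satisfying the inequality of Assumption 3.2, and let $\varepsilon\in L^1[0,1]$. Suppose that for almost every $t$,*
$$\big\|\mathbb E[\dot Y_t\mid Y_t]-v_t(Y_t)\big\|\le\varepsilon_t,\qquad \mathbb E[\dot Z_t\mid Z_t]=v_t(Z_t).\tag{3.2}$$
*Then $D_t=W_2(\operatorname{Law}Y_t,\operatorname{Law}Z_t)$ satisfies*
$$D_1\le e^{\int_0^1C_udu}D_0+\int_0^1e^{\int_t^1C_udu}\,\varepsilon_t\,dt.\tag{3.3}$$

To prove the lemma, we couple the two whole paths so that they are optimally coupled at one time $t$. The function $u\mapsto\|Y_u-Z_u\|^2$ then lies above $D_u^2$ and touches it at $u=t$. Equating derivatives gives $\dot D_t\le C_tD_t+\varepsilon_t$.

The theorem corresponds to the following two choices.

| | $Y_t$ | $Z_t$ | $v$ | $\varepsilon_t$ |
|---|---|---|---|---|
| Lagrangian | $\hat X_{0,t}(x_0)$ | $I_t$ | $b$ | $\Vert R^{\mathsf L}_{0,t}(x_0)\Vert$ |
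| Eulerian | $\hat X_{t,1}(I_t)$ | $\hat X_{0,1}(x_0)$ | $0$ | $\Vert R^{\mathsf E}_{t,1}(I_t)\Vert$ |

In both rows $D_0=0$ and $D_1=W_2(\rho_1,\hat\rho_1)$, and (3.2) holds because conditional expectation contracts $L^2$. When $Y$ has finite length, the theorem is therefore (3.3) followed by the Cauchy–Schwarz inequality. A short approximation in Appendix A removes this proviso, so no growth condition on $\hat X$ is needed.

### 3.3 Probability flows and direct training

The exact flow has not appeared so far. When it exists, it is a candidate map with zero Lagrangian loss.

**Corollary 3.5 (Probability flow and map error).** *Let Assumption 3.2 hold, and suppose that $\dot\xi_t=b_t(\xi_t)$ has an absolutely continuous solution $X_{0,t}(x)$ on $[0,1]$ from each initial point $x$.*

*(a) For every $t$, $X_{0,t}\sharp\rho_0=\rho_t$.*

*(b) Both bounds of Theorem 3.3 hold with $\|X_{0,1}(x_0)-\hat X_{0,1}(x_0)\|^2$ on the left. In this form the Lagrangian bound holds for any field $b$ meeting the hypotheses above, such as a pre-trained velocity, whether or not it is the drift of an interpolant.*

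The direct training objective of [1] is
$$\mathcal L_{\mathsf{FMM}}(\hat X)=\int_{[0,1]^2}w_{s,t}\Big(\big\|(\partial_t\hat X_{s,t})(\hat X_{t,s}(I_t))-\dot I_t\big\|^2+\big\|\hat X_{s,t}(\hat X_{t,s}(I_t))-I_t\big\|^2\Big)ds\,dt,$$
with $w>0$. Corollary 3.5 lets us identify its minimizer as well. We include this result for completeness, and do not claim that its proof is shorter than the original.

**Proposition 3.6 (Direct training).** *Let Assumption 3.2 hold, let each $\rho_t$ have a density, and suppose that $\mathcal L_{\mathsf{FMM}}$ is not identically infinite. Suppose that exactly one solution of the ODE on $[0,1]$ passes through each $(s,x)$, and denote it by $X_{s,t}(x)$. Then $X$ minimizes $\mathcal L_{\mathsf{FMM}}$ over candidate maps. Every $C^1$ minimizer satisfies $\hat X_{s,t}=X_{s,t}$ $\rho_s$-almost everywhere, for every $(s,t)$.*

The densities here are allowed to vanish.

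### 3.4 Edge loss or whole-square loss?

The statements in [1] display the losses
$$\mathcal L_{\mathsf{LMD}}=\int_{[0,1]^2}w_{s,t}\|R^{\mathsf L}_{s,t}(I_s)\|^2ds\,dt,\qquad \mathcal L_{\mathsf{EMD}}=\int_{[0,1]^2}w_{s,t}\|R^{\mathsf E}_{s,t}(I_s)\|^2ds\,dt$$
in place of (3.1). An edge has measure zero in the square, and Section 4 shows that neither loss controls $W_2(\rho_1,\hat\rho_1)$.

These losses do control averaged errors. The proof of Theorem 3.3 applies unchanged on the intervals $[s,1]$ and $[0,t]$, under the corresponding regularity of $\hat X$. Integrating over the free endpoint gives, for $w=1$,
$$\int_0^1W_2^2(\rho_1,\hat X_{s,1}\sharp\rho_s)\,ds\le e^{2\int_0^1|C_t|dt}\mathcal L_{\mathsf{LMD}},\qquad\int_0^1W_2^2(\rho_t,\hat X_{0,t}\sharp\rho_0)\,dt\le\mathcal L_{\mathsf{EMD}}.$$

## 4 Gaussian Realizations

Fix $C\in L^1[0,1]$, put $a_t=e^{\int_0^tC_udu}$, and let $\eta_0,\eta_1$ be independent standard Gaussians on $\mathbb R$. The process
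$$I_t=a_t\big(\eta_0\cos\tfrac{\pi t}2+\eta_1\sin\tfrac{\pi t}2\big)$$
is an interpolant between $x_0=\eta_0$ and $x_1=a_1\eta_1$. The bracket is independent of its own time derivative, which is centered, so $b_t(x)=C_tx$. In each example below, $\hat\rho_1$ is a translate of $\rho_1$, and $W_2$ is the size of the shift.

**The Lagrangian constant is optimal.** Take
$$\hat X_{s,t}(x)=\frac{a_t}{a_s}x+a_ta_1\int_s^ta_u^{-2}du .$$
Then $R^{\mathsf L}_{0,t}=a_1/a_t$, so $\mathcal L^0_{\mathsf{LMD}}=\Lambda$. Also $\hat X_{0,1}(x)=a_1x+\Lambda$, so Theorem 3.3(i) is an equality.

**The Eulerian constant is optimal.** Take $C=0$ and $\hat X_{s,t}(x)=x+t-s$. Both sides of Theorem 3.3(ii) equal $1$.

**The edge losses are needed.** Take $C=0$ and consider the two maps
$$x+(t-s)(1-s)^n\qquad\text{and}\qquad x+(t-s)\,t^n .$$
Both equal $x+1$ at $(s,t)=(0,1)$, so $W_2^2(\rho_1,\hat\rho_1)=1$. The first has $R^{\mathsf L}_{s,t}=(1-s)^n$, and the second has $R^{\mathsf E}_{s,t}=-t^n$. For $w=1$ the corresponding whole-square losses equal $1/(2n+1)$. At $n=1$ the printed bounds would read $1\le e/3$, which is false. For any integrable weight these losses tend to zero as $n\to\infty$, so no other constant repairs the bounds.

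## 5 Conclusion

The Lagrangian and Eulerian guarantees for flow map distillation are two instances of one comparison between random paths. Recoupling the paths at each time lets the conditional expectation that defines the drift enter the estimate directly, which removes the exact flow and the transport equation from the proof. The resulting bounds are sharp. They also indicate that a training scheme meant for one-step sampling should give positive weight to the relevant edge of the time square.

## Appendix A. Proofs for Section 3

Besides the existence of conditional laws, the proof of the theorem uses three textbook facts.

- An optimal coupling for $W_2$ exists, and $W_2\in[0,\infty]$ is jointly lower semicontinuous under weak convergence [12, Chapters 4 and 6].
- The primitive of an integrable function with values in a separable Hilbert space is differentiable almost everywhere, with that function as its derivative [15, Section II.2].
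- The empirical measures of an i.i.d. sequence converge weakly to the common law almost surely [16, Theorem 11.4.1]. If the law has a finite second moment, they also converge in $W_2$, by the strong law and [12, Theorem 6.9].

### A.1 The error bounds

**Proof of Lemma 3.4.** Fix $t$. Draw $(y,y')$ from an optimal coupling of $\operatorname{Law}Y_t$ and $\operatorname{Law}Z_t$. Then draw, independently, the seed of $Y$ from its law given $Y_t=y$ and the seed of $Z$ from its law given $Z_t=y'$. Each seed keeps its original law, so
$$D_u\le\|Y_u-Z_u\|\quad\text{for all }u,\qquad\text{with equality at }u=t.\tag{A.1}$$
In particular,
$$D_u-D_t\le\Big|\int_t^u\big(\|\dot Y_r\|+\|\dot Z_r\|\big)dr\Big| .$$
This holds for every pair $(t,u)$, so $D$ is absolutely continuous.

For almost every $t\in(0,1)$, the function $D$ is differentiable, (3.2) holds, and $Y,Z$ are differentiable in $L^2$ with derivatives $\dot Y_t,\dot Z_t$. None of these properties depends on how the two seeds are coupled. Fix such a $t$ and use the coupling above. The squares of the two sides of (A.1) touch at $t$, so their derivatives there agree:
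$$\begin{aligned}
D_t\dot D_t&=\mathbb E\big[(Y_t-Z_t)\cdot(\dot Y_t-\dot Z_t)\big]\\
&=\mathbb E\big[(Y_t-Z_t)\cdot\big(\mathbb E[\dot Y_t\mid Y_t]-\mathbb E[\dot Z_t\mid Z_t]\big)\big]&&\text{by conditioning on }(Y_t,Z_t)\\
&\le\mathbb E\big[(Y_t-Z_t)\cdot(v_t(Y_t)-v_t(Z_t))\big]+\varepsilon_tD_t&&\text{by (3.2) and Cauchy–Schwarz}\\
&\le C_tD_t^2+\varepsilon_tD_t&&\text{by the one-sided condition.}
\end{aligned}$$
The second line uses the construction: given $(Y_t,Z_t)$, the seed of $Y$ has its law given $Y_t$ alone, and likewise for $Z$.

Hence $\dot D_t\le C_tD_t+\varepsilon_t$ if $D_t>0$. If $D_t=0$, then $t$ minimizes $D$, so $\dot D_t=0$ and the same inequality holds. Multiplying by $e^{\int_t^1C_udu}$ and integrating gives (3.3). ∎

**Proof of Theorem 3.3(i).** Put $\ell(x)=\int_0^1|R^{\mathsf L}_{0,t}(x)|^2dt$. We may assume that $\int\ell\,d\rho_0=\mathcal L^0_{\mathsf{LMD}}$ is finite.

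Let $\mu_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence from $\rho_0$. With the sequence held fixed, let $Y_t=\hat X_{0,t}(y)$ with $y\sim\mu_n$. This process has finitely many absolutely continuous paths, so it has finite length. Since $\dot Y_t=b_t(Y_t)+R^{\mathsf L}_{0,t}(y)$, condition (3.2) holds with $Z=I$, $v=b$ and $\varepsilon_t=\|R^{\mathsf L}_{0,t}(y)\|$. Lemma 3.4 and Cauchy–Schwarz give
$$W_2(\hat X_{0,1}\sharp\mu_n,\rho_1)\le e^{\int_0^1C_udu}\,W_2(\mu_n,\rho_0)+\Big(\Lambda\int\ell\,d\mu_n\Big)^{1/2}.$$
Almost surely, the right side tends to $(\Lambda\mathcal L^0_{\mathsf{LMD}})^{1/2}$. The measures $\hat X_{0,1}\sharp\mu_n$ are empirical measures of $\hat\rho_1$, so they converge weakly to $\hat\rho_1$. Lower semicontinuity gives the claim. ∎

**Proof of Theorem 3.3(ii).** Write $\mathcal Ag_s=\partial_sg_s+\nabla g_s\,b_s$. If $g:[0,1]\times\mathbb R^d\to\mathbb R^d$ is $C^1$ with compact support, then $Y_s=g_s(I_s)$ has finite length, and the chain rule gives $\mathbb E[\dot Y_s\mid I_s]=\mathcal Ag_s(I_s)$. Since $Y_s$ is a function of $I_s$, we have $\|\mathbb E[\dot Y_s\mid Y_s]\|\le\|\mathcal Ag_s(I_s)\|$. Lemma 3.4 with $Z_s\equiv Y_0$, $v=0$ and $C=0$ yields
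$$W_2(g_0\sharp\rho_0,\,g_1\sharp\rho_1)\le\int_0^1\|\mathcal Ag_s(I_s)\|\,ds.\tag{A.2}$$

Choose $\chi\in C^1_c(\mathbb R^d;[0,1])$ with $\chi(0)=1$ and $|\nabla\chi|\le1$. We apply (A.2) to
$$g^n_s(x)=\chi(x/n^2)\;n\tanh\big(\hat X_{s,1}(x)/n\big),$$
where $\tanh$ acts on each coordinate. Then $g^n_s\to\hat X_{s,1}$ pointwise, so $g^n_0\sharp\rho_0\to\hat\rho_1$ and $g^n_1\sharp\rho_1\to\rho_1$ weakly. The product rule gives
$$|\mathcal Ag^n_s|\le|R^{\mathsf E}_{s,1}|+\sqrt d\,|b_s|/n ,$$
and $\|b_s(I_s)\|\le\|\dot I_s\|$ is integrable in $s$. By lower semicontinuity and Cauchy–Schwarz,
$$W_2(\hat\rho_1,\rho_1)\le\int_0^1\|R^{\mathsf E}_{s,1}(I_s)\|\,ds\le\big(\mathcal L^1_{\mathsf{EMD}}\big)^{1/2}.\qquad∎$$

### A.2 Consequences

**Proof of Corollary 3.5.** For deterministic paths, Lemma 3.4 holds with $D_t=|Y_t-Z_t|$ and is the classical defect estimate. Applied to two solutions on $[0,t]$, it shows that $X_{0,t}$ is Lipschitz. The map $(t,x)\mapsto X_{0,t}(x)$ is thus continuous in each variable, and hence Borel. Its Lagrangian residual vanishes, so Theorem 3.3(i) on $[0,t]$ gives (a).

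For (b), apply the lemma to the deterministic paths $\hat X_{0,t}(x)$ and $X_{0,t}(x)$. This gives $|X_{0,1}(x)-\hat X_{0,1}(x)|^2\le\Lambda\,\ell(x)$, which we integrate against $\rho_0$. No interpolant is involved in this step.

For the Eulerian bound we can now argue as in [7]. With $\xi_s=X_{0,s}(x_0)$, the chain rule gives
$$X_{0,1}(x_0)-\hat X_{0,1}(x_0)=\int_0^1R^{\mathsf E}_{s,1}(\xi_s)\,ds .$$
Since $\xi_s\sim\rho_s$ by (a), Jensen's inequality completes the proof. ∎

**Proof of Proposition 3.6.** The vector $\dot I_t-b_t(I_t)$ is orthogonal to all square-integrable functions of $I_t$. So $\mathcal L_{\mathsf{FMM}}$ is the sum of the constant $\int w_{s,t}\|\dot I_t-b_t(I_t)\|^2ds\,dt$, which is finite by hypothesis, and a nonnegative excess obtained by replacing $\dot I_t$ with $b_t(I_t)$ in the loss.

By Corollary 3.5(a), we may replace $I_t$ with $\xi_t=X_{0,t}(x_0)$ in the excess. The excess then vanishes at $X$, because $X_{t,s}(\xi_t)=\xi_s$, $X_{s,t}(\xi_s)=\xi_t$ and $\dot\xi_t=b_t(\xi_t)$. Thus $X$ is a minimizer.

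Now let $\hat X$ be a $C^1$ minimizer, so that its excess is zero. For almost every $s$, the maps $F_t=\hat X_{s,t}$ and $G_t=\hat X_{t,s}$ satisfy
$$F_t(G_t(x))=x,\qquad(\partial_tF_t)(G_t(x))=b_t(x)\qquad\text{for }\rho_t(x)\,dx\,dt\text{-almost every }(t,x).$$
The derivative of a $C^1$ function vanishes Lebesgue-almost everywhere on its zero set. We may therefore differentiate the first identity in $x$ and in $t$. With $J=\nabla F_t(G_t(x))$, this gives
$$J\,\nabla G_t=\mathrm{Id},\qquad b_t+J\,\partial_tG_t=0 .$$
Multiplying the second equation by $J^{-1}=\nabla G_t$ gives $\partial_tG_t+\nabla G_t\,b_t=0$, again $\rho_t(x)\,dx\,dt$-almost everywhere.

Since $\xi_t\sim\rho_t$, the absolutely continuous path $t\mapsto G_t(\xi_t)$ is almost surely constant. Its value is $G_s(\xi_s)=\xi_s$. Hence, almost surely, $\hat X_{t,s}(\xi_t)=\xi_s=X_{t,s}(\xi_t)$ for all $t$ and for all $s$ in a countable dense set. Continuity extends this to every $s$. ∎

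## Appendix B. Relation to existing proofs

The table lists what each route uses to pass from Definition 3.1 to both bounds on the distance to the data distribution.

| Ingredient | Proof in [1] | Trajectory proofs [7, 9] | This paper |
|---|---|---|---|
| Existence of the exact flow | yes | yes | no |
| Probability flow theorem | yes | yes | no; it is a corollary |
| Spatial derivative and Eulerian equation of the exact map | yes | no | no |
| Existence of an optimal coupling | no | no | yes |
| Separate error estimates | two | two | one |

The second row is the main saving. The argument recalled in [1, Appendix A] shows that the laws of the interpolant and of the flow solve the same transport equation. Concluding that they coincide requires a uniqueness theorem. The standard one [11, Proposition 8.1.7] is proved by duality and mollification, and it assumes a locally Lipschitz drift. Under Assumption 3.2 alone, the usual tools are the superposition principle [11, Theorem 8.2.1] or the differential calculus in Wasserstein space cited in Section 2. Appendix A.1 uses none of these.
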